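# The limits of bounds from small minors for maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer programming bound of Lee and Williams for selecting $s$ of $n$ Gaussian random variables is calculated from small principal minors of the covariance matrix. We study the least worst-case gap of *any* bound that is a function of the principal minors of order at most $b$, those of order at least $n-b$, and the eigenvalues. Suppose that the variance inflation factors are at most $\kappa$, where $\kappa$ is bounded away from 1. When $s/n\to0$ and $b=o((\ln s)^{1/8})$, we prove that this gap is $(1+o(1))\,s\ln\min\{\kappa,n/s\}$. The better of the diagonal and spectral bounds already guarantees this. For the same $b$ and $\kappa\ge2$, the formula holds within a constant factor for all $s\le n/2$. Finally, when $\kappa$ and $n$ are unrestricted, we show that the order $b$ needed to improve substantially on the guarantee of the diagonal bound is $\ln s$, up to a factor $O(\ln\ln s)$.

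**Key words.** maximum-entropy sampling – principal minor – Fischer's inequality – diagonal bound – spectral bound – signed graph – tensor power

## Introduction

Maximum-entropy sampling seeks a most informative subset of a family of jointly Gaussian random variables. Let $C$ be a real symmetric positive definite matrix indexed by $N=\{1,\dots,n\}$, and write $C[S]$ for its principal submatrix on $S$. For $1\le s<n$, the problem is to find
$$z_s(C):=\max\{\ln\det C[S] : S\subset N,\ |S|=s\}.$$
It is NP-hard, and exact algorithms rely on upper bounds (see Ko, Lee and Queyranne [10], and the survey of Fampa and Lee [4]). The *gap* of a bound is its excess over $z_s(C)$. Any bound can also be applied to the *complementary problem* of choosing $n-s$ indices for $C^{-1}$, because
$$\det C[S]=\det C\cdot\det C^{-1}[N\setminus S]. \tag{1}$$

The *diagonal bound* of Hoffman, Lee and Williams [7] adds the logarithms of the $s$ greatest diagonal entries. The *spectral bound* of [10] does the same with the eigenvalues. Lee and Williams [11] fix a partition $\mathcal N=(N_1,\dots,N_p)$ of $N$ and solve an integer program whose value is
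$$g_s(\mathcal N)=\max_{|S|=s}\ \sum_{i=1}^p\ln\det C[S\cap N_i].$$
When a block is too large to enumerate, they enumerate only its subsets that are nearly empty or nearly full, and they use its eigenvalues for the remaining cardinalities. In their experiments, enumerating a few more cardinalities reduced the gap considerably.

We ask how far a bound can be improved using only such information: the principal minors of $C$ of order at most $b$ or at least $n-b$, and the eigenvalues of $C$. We allow unlimited computation. Some normalization is needed, and we bound the greatest *variance inflation factor*
$$\nu(C):=\max_i\ C_{ii}\,(C^{-1})_{ii}.$$
This quantity is unchanged by rescaling the variables and by complementing.

Suppose that $\nu(C)\le\kappa$. The better of the diagonal and spectral bounds has gap at most $s\min\{\ln\kappa,\,1+\ln(n/s)\}$. Our main result (Theorem 6) is that no use of the above information improves this guarantee by more than a factor $1-\varepsilon$. It holds for $\kappa\ge1+\varepsilon$, provided that $n/s$ and $(\ln s)/b^8$ exceed a constant depending only on $\varepsilon$. One by-product concerns determinants alone. For every $b$ and $\varepsilon$, there are correlation matrices of some order $s$, with the same principal minors of order at most $b$, whose determinants are at least $e^{-\varepsilon s}$ and at most $e^{-s/\varepsilon}$, respectively.

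The closest earlier work is that of Urschel, Brunel, Moitra and Rigollet [14]. They determined when small principal minors identify a symmetric matrix up to signs, and their lower bound uses a cycle with one sign changed. In our setting, direct sums of such cycles force a gap of at most $s\ln\kappa/(b+1)$, which leaves open that the gap per variable vanishes as $b$ grows. We start from the same cycle and remove the factor $1/(b+1)$.

Several other results are related in spirit. Sao [13] showed that finitely many traces of powers cannot estimate a determinant uniformly over all spectra. Jozsa and Schlienz [9] showed that the spectral entropy of a Gram matrix is not monotone in the magnitudes of its entries. Haviv [6] constructed low-rank matrices on graphs without short odd cycles. We borrow three techniques: random coding from quantum information theory (Hausladen et al. [5]), column sampling (Drineas, Kannan and Mahoney [3]), and ball growing (Awerbuch [2]).

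In Section 1, we define the best possible gap. In Section 2, we reduce lower bounds on it to the construction of certain pairs of rectangular matrices, and in Section 3 we construct the pairs. Section 4 contains the main result. In Section 5, we show that minors of order much greater than $\ln s$ do improve the guarantee of the diagonal bound. Section 6 discusses the scope of the results. We use standard matrix inequalities from [8] without further reference.

## 1. Bounds from minors and eigenvalues

Let $b\ge1$. We write $C\equiv_b C'$ if $C$ and $C'$ have the same eigenvalues, and $\det C[S]=\det C'[S]$ whenever $|S|\le b$ or $|S|\ge n-b$. By (1), this implies $C^{-1}\equiv_b C'^{-1}$ and $\nu(C)=\nu(C')$.

An upper bound on $z_s$ is a *$b$-bound* if it takes the same value on equivalent matrices. The following are $b$-bounds:

- the diagonal and spectral bounds;
- the matching bound of [7], if $b\ge2$;
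- $g_s(\mathcal N)$, minimized over all partitions with blocks of size at most $b$;
- the complementary versions of these, and the minimum of any of them.

The least $b$-bound assigns to $C$ the value $\sup\{z_s(C'):C'\equiv_bC\}$. So, for $\kappa>1$, the best worst-case gap of a $b$-bound is
$$\Gamma_b(n,s,\kappa):=\sup\{z_s(C')-z_s(C)\ :\ C\equiv_bC',\ \nu(C)\le\kappa\}.$$
This is nondecreasing in $\kappa$, and by (1) it is unchanged when $s$ is replaced by $n-s$.

We need two familiar inequalities. For $Y\subset S$,
$$-\sum_{i\in S\setminus Y}\ln (C^{-1})_{ii}\ \le\ \ln\det C[S]-\ln\det C[Y]\ \le\sum_{i\in S\setminus Y}\ln C_{ii}. \tag{2}$$
The right inequality is Fischer's. For the left one, apply (1) to $C[S]$, and then use Hadamard's inequality and $(C[S]^{-1})_{ii}\le(C^{-1})_{ii}$.

**Proposition 1.** $\Gamma_b(n,s,\kappa)\le s\min\{\ln\kappa,\ 1+\ln(n/s)\}$.

*Proof.* Apply (2) with $Y=\emptyset$ and with $S$ indexing the $s$ greatest diagonal entries. This shows that the diagonal bound has gap at most $s\ln\kappa$. The sum of the principal minors of order $s$ is the $s$-th elementary symmetric function of the eigenvalues, so it is at least the product of the $s$ greatest. Hence the spectral bound has gap at most $\ln\binom ns\le s(1+\ln(n/s))$. □

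## 2. Matrices with the same data

A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. Two real matrices $B,B'$ of the same shape form a *$b$-pair* if both of the following hold:

- for every set $R$ of at most $b$ rows, there are signature matrices $D,E$ with $B'[R,\cdot]=D\,B[R,\cdot]\,E$;
- the same is true of $B^{\mathsf T}$ and $B'^{\mathsf T}$.

In particular, $|B_{ij}|=|B'_{ij}|$, so corresponding rows and columns have equal norms.

The property is preserved when we do any of the following to both matrices: select rows or columns, with repetition allowed; scale rows or columns; append zero rows. It is preserved by direct sums. It is also preserved by tensor products, because any $b$ rows of a tensor product involve at most $b$ rows of each factor.

From now on we put
$$t:=\kappa-1,\qquad \Phi(B):=\ln\det(I+tBB^{\mathsf T})=\ln\det(I+tB^{\mathsf T}B).$$

**Proposition 2.** *Let $(B,B')$ be a $b$-pair of $s\times L$ matrices whose rows and columns have Euclidean norm at most 1. If $q$ is a positive integer and $n\ge(q+1)(s+L)$, then*
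$$\Gamma_b(n,s,\kappa)\ \ge\ \Phi(B')-\Phi(B)-s\ln(1+t/q).$$

*Proof.* Call symmetric matrices $P,P'$ *alike* if, for every set $S$ of at most $b$ indices, $P'[S]=DP[S]D$ for some signature matrix $D$. Such matrices have the same principal minors of order at most $b$.

Define the positive definite matrix
$$X=\begin{pmatrix}I+tBB^{\mathsf T}&\sqrt t\,B\\ \sqrt t\,B^{\mathsf T}&I\end{pmatrix},\qquad\text{so that}\qquad X^{-1}=\begin{pmatrix}I&-\sqrt t\,B\\ -\sqrt t\,B^{\mathsf T}&I+tB^{\mathsf T}B\end{pmatrix},$$
and define $X'$ from $B'$ in the same way. The row condition on the pair makes $X$ and $X'$ alike. The column condition makes their inverses alike. The numbers $x_i:=X_{ii}$ and $y_i:=(X^{-1})_{ii}$ are the same for $X'$. For each $i$, both lie in $[1,\kappa]$ and one of them equals 1. Hence $x_iy_i\le\kappa$.

Next, we place the eigenvalues of $X$ in a matrix with small diagonal. Let $\Pi$ be the $q\times q$ matrix with all entries $1/q$, and let $\Lambda=\operatorname{Diag}(1/y_i)$. Put
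$$Y=X\otimes\Pi+\Lambda\otimes(I-\Pi),\qquad\text{so that}\qquad Y^{-1}=X^{-1}\otimes\Pi+\Lambda^{-1}\otimes(I-\Pi).$$
Define $Y'$ from $X'$ likewise. The eigenvalues of $Y$ are those of $X$, together with $q-1$ copies of each $1/y_i$.

Giving the index $(i,j)$ the sign used for $i$ shows that $Y,Y'$ are alike, and so are their inverses. At the index $(i,j)$, the diagonal entry of $Y^{-1}$ is $y_i$, and that of $Y$ is
$$\frac{x_i}q+\frac{1-1/q}{y_i}\ \le\ \frac{1+t/q}{y_i}\ \le\ 1+t/q .$$
In particular, $\nu(Y)=\nu(Y')\le\kappa$.

Now let
$$C=X\oplus Y'\oplus I,\qquad C'=X'\oplus Y\oplus I,$$
where the identity block brings the order to $n$. These matrices have the same eigenvalues. They are alike, and so are their inverses. By (1), $C\equiv_bC'$. Also, $\nu(C)\le\kappa$.

Choosing the first $s$ indices gives $z_s(C')\ge\Phi(B')$. In $C$, every principal submatrix of the leading block $I+tBB^{\mathsf T}\succeq I$ has log-determinant at most $\Phi(B)$, by interlacing. Every other diagonal entry of $C$ is at most $1+t/q$. So (2) gives $z_s(C)\le\Phi(B)+s\ln(1+t/q)$. □

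## 3. Tensor powers of a cycle

Let $m:=b+1$. Let $Z_+$ be the cyclic permutation matrix of order $m$, and obtain $Z_-$ by negating one of its nonzero entries. Put
$$T_\pm:=(I-Z_\pm)/\sqrt2 .$$
The bipartite graph of nonzero entries of $T_\pm$ is a cycle of length $2m$. Deleting any row or column leaves a path, and any two sign patterns on a path differ by sign changes of rows and columns. Hence $(T_+,T_-)$ is a $b$-pair.

For $d\ge1$, the matrices $A_\pm:=T_\pm^{\otimes d}$, of order $M:=m^d$, therefore form a $b$-pair. Each of their rows and columns has exactly $2^d$ nonzero entries, all equal to $\pm2^{-d/2}$.

The matrix $Z_\pm$ is orthogonal, and its eigenvalues are the $m$-th roots of $\pm1$. So the eigenvalues of $T_\pm^{\mathsf T}T_\pm$ are
$$\lambda_k^\pm=1-\cos\theta_k^\pm,\qquad \theta^+_k=\frac{2k\pi}m,\quad\theta_k^-=\frac{(2k+1)\pi}m\qquad(0\le k<m).$$
For either sign, they lie in $[0,2]$ and sum to $m$.

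When $\kappa$ is large, the pair $(A_+,A_-)$ already suffices.

**Proposition 3.** $\Phi(A_-)-\Phi(A_+)\ \ge\ M\big((1-e^{-d/m})\ln\kappa-2d\big)$.

*Proof.* Since $\det(I-Z_-)=2$, the eigenvalues of $A_-^{\mathsf T}A_-$ have geometric mean at least $2^{-d}$. Convexity of $x\mapsto\ln(1+te^x)$ gives
$$\Phi(A_-)\ge M\ln(1+t2^{-d})\ge M(\ln\kappa-d\ln2).$$
The matrix $A_+^{\mathsf T}A_+$ has trace $M$ and rank $rM$, where $r=(1-1/m)^d\in[2^{-d},e^{-d/m}]$. Concavity of the logarithm gives
$$\Phi(A_+)\le rM\ln(1+t/r)\le M(e^{-d/m}\ln\kappa+d\ln 2).\qquad\square$$

For moderate $\kappa$, the term $2d$ makes this estimate useless, and we compare entropies instead of ranks. Let $p_k^\pm:=\lambda_k^\pm/m$, and, summing over the positive $p_k^\pm$, let
$$H_\pm:=-\sum_kp_k^\pm\ln p_k^\pm,\qquad F_\pm(u):=\ln\sum_k(p_k^\pm)^{1+u}.$$
Note that $\ln(m/2)\le H_\pm\le\ln m$.

**Proposition 4.** *We have $H_--H_+\ge4/m^3$. Moreover, $F_\pm(u)\le-uH_\pm+2u^2$ for $|u|\le1/2$.*

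*Proof.* We have $H_\pm=\ln m-\frac1m\sum_kf(\theta_k^\pm)$, where $f(\theta)=(1-\cos\theta)\ln(1-\cos\theta)$ is continuous. Multiply the Fourier series
$$\ln(1-\cos\theta)=-\ln2-2\sum_{j\ge1}\frac{\cos j\theta}j$$
by $1-\cos\theta$. For $j\ge2$, the coefficient of $\cos j\theta$ in $f$ is
$$-\frac2j+\frac1{j-1}+\frac1{j+1}=\frac2{j(j^2-1)},$$
so the series for $f$ converges absolutely. The average of $\cos j\theta_k^\pm$ over $k$ is $(\pm1)^{j/m}$ if $m$ divides $j$, and is zero otherwise. Therefore
$$H_--H_+=\sum_{l\ge1\text{ odd}}\frac4{lm(l^2m^2-1)}\ \ge\ \frac4{m^3}.$$

For the second claim, we drop the sign. We have $F(0)=0$ and $F'(0)=-H$. Also, $F''(u)$ is the variance of $\ln\lambda_k$ under weights proportional to $\lambda_k^{1+u}$. For $|u|\le1/2$ and $0<\lambda\le2$, we have $\lambda^{1+u}(\ln\lambda)^2\le16/e^2$. Furthermore, $\sum_k\lambda_k^{1+u}\ge m/\sqrt2$, by convexity if $u\ge0$ and by $\lambda_k\le2$ if $u<0$. Thus $F''(u)\le16\sqrt2/e^2<4$, and Taylor's theorem applies. □

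The idea now is to sample $s$ rows, with $s$ between $e^{dH_+}$ and $e^{dH_-}$. For one sign, the sampled rows lie close to a subspace of dimension much less than $s$. For the other sign, the same rows are nearly orthonormal. We then sample columns to bring their number down to a constant multiple of $s$.

**Proposition 5.** *Let $s\ge m$ and $\ell\ge1$ be integers, and let $\eta:=\exp\big(-\lfloor\log_ms\rfloor/(4m^6)\big)$. There is a $b$-pair $(B_+,B_-)$ of $s\times\ell s$ matrices, with rows and columns of norm at most 1, such that*
$$\Phi(B_-)-\Phi(B_+)\ \ge\ s\Big[\big(1-2\sqrt\eta-4/\sqrt\ell\,\big)\ln\kappa-2\kappa\eta^2\Big].$$

*Proof.* Put $\gamma=m^{-3}$, $a=\gamma/2$, $L=\ell s$, and $d=\lfloor\ln s/(H_++2\gamma)\rfloor$. Proposition 4 gives $H_++2\gamma\le H_--2\gamma\le\ln m$. Hence $d\ge\lfloor\log_ms\rfloor\ge1$, $e^{-d\gamma^2/2}\le\eta^2$, and
$$d(H_++2\gamma)\le\ln s\le d(H_--2\gamma)+\ln m. \tag{3}$$

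Let $\rho_\pm=A_\pm^{\mathsf T}A_\pm/M$. Its eigenvalues are the $d$-fold products of the $p_k^\pm$, so $\operatorname{tr}\rho_\pm^{1+u}=e^{dF_\pm(u)}$. Proposition 4 and (3) give
$$s^{-a}\operatorname{tr}\rho_+^{1-a}\le e^{-2da\gamma+2da^2}\le\eta^2,\qquad s^{a}\operatorname{tr}\rho_-^{1+a}\le m^ae^{-2da\gamma+2da^2}\le2\eta^2. \tag{4}$$

We construct the pair in three steps, making the same random choices for both signs.

1. Choose $s$ rows of $A_\pm$, independently and uniformly, to form $V_\pm$.
2. Choose $L$ columns of $V_\pm$, independently and uniformly, and multiply them by $\sqrt{M/L}$, to form $W_\pm$.
3. Scale each row of norm greater than 1 down to norm 1, and then do the same with the columns, to form $B_\pm$.

The scale factors in step 3 do not depend on the sign. So every outcome is a $b$-pair with the required norms, and it is enough to prove the inequality in expectation. For either sign,
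$$\mathbb E\,V^{\mathsf T}V=s\rho,\qquad \mathbb E[WW^{\mathsf T}\mid V]=VV^{\mathsf T}.$$

*The plus sign.* Step 3 cannot increase $\Phi$. We use the concavity of $\ln\det$ twice, then the inequality $\ln(1+x)\le x^{1-a}/(1-a)$, and then (4):
$$\mathbb E\,\Phi(B_+)\le\mathbb E\,\Phi(V_+)\le\ln\det(I+ts\rho_+)\le2(ts)^{1-a}\operatorname{tr}\rho_+^{1-a}\le2\kappa\eta^2s. \tag{5}$$

*The minus sign.* We now omit the subscript. For positive semidefinite $G$, let $h(G):=\sum_i\min\{1,\lambda_i(G)\}$. Since $\ln(1+tx)\ge\min\{1,x\}\ln\kappa$ for $x\ge0$, we have
$$\Phi(B)\ge h(BB^{\mathsf T})\ln\kappa.$$
We use three properties of $h$. The first two follow from the monotonicity of eigenvalues and the Hoffman–Wielandt inequality, respectively.

- If $G'\preceq G$, then $0\le h(G)-h(G')\le\operatorname{tr}(G-G')$.
- For matrices of order $s$, $|h(G)-h(G')|\le\sqrt s\,\|G-G'\|_F$.
- $h(BB^{\mathsf T})=h(B^{\mathsf T}B)$.

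Consider step 1. Let $P$ be the orthogonal projection onto the eigenvectors of $\rho$ with eigenvalue at most $\eta/s$, and let $G=VPV^{\mathsf T}\preceq VV^{\mathsf T}$. The rows of $V$ are independent unit vectors with second-moment matrix $\rho$. Thus $0\le G_{ii}\le1$, and by (4),
$$\mathbb E(1-G_{ii})=\operatorname{tr}\rho(I-P)\le(s/\eta)^a\operatorname{tr}\rho^{1+a}\le2\eta .$$
For $i\ne j$, we have $\mathbb E\,G_{ij}^2=\operatorname{tr}(P\rho P\rho)\le\eta/s$. Hence $\mathbb E\|G-I\|_F^2\le3\eta s$, and
$$\mathbb E\,h(VV^{\mathsf T})\ge\mathbb E\,h(G)\ge s(1-\sqrt{3\eta}). \tag{6}$$

Consider step 2. Let $c_1,\dots,c_L$ be the columns of $W$, and let $Q=\sum_k\|c_k\|^4$. In any fixed column of $V$, the $s$ entries are independent, with second moment $1/M$ and fourth moment $2^{-d}/M$. By (3), $s\ge e^{dH_+}\ge M2^{-d}$. Therefore
$$\mathbb E\,Q\le L\cdot\frac{M^2}{L^2}\Big(\frac{s^2}{M^2}+\frac{s2^{-d}}M\Big)\le\frac{2s}\ell .$$
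Let $e:=\|WW^{\mathsf T}-VV^{\mathsf T}\|_F$. Given $V$, the matrices $c_kc_k^{\mathsf T}$ are independent and their means sum to $VV^{\mathsf T}$. So $\mathbb E\,e^2\le\mathbb E\,Q$. Step 2 decreases $h$ by at most $\sqrt s\,e$.

Consider step 3. Scaling down rows decreases $W^{\mathsf T}W$ in the semidefinite order. As $VV^{\mathsf T}$ has unit diagonal, the loss in trace is
$$\sum_i\max\{0,(WW^{\mathsf T})_{ii}-1\}\le\sqrt s\,e .$$
Scaling down columns then decreases the Gram matrix of the rows in the semidefinite order. The loss in trace is at most $\sum_k\max\{0,\|c_k\|^2-1\}\le Q/4$.

Combining these losses with (6), we obtain
$$\mathbb E\,h(BB^{\mathsf T})\ge s\Big(1-\sqrt{3\eta}-2\sqrt{2/\ell}-\frac1{2\ell}\Big)\ge s\big(1-2\sqrt\eta-4/\sqrt\ell\,\big).$$
Together with (5), this proves the result. □

*Example 1.* Fix $b$ and $0<\varepsilon<1$, and let $\kappa=e^{2/\varepsilon}$. For sufficiently large $\ell$ and $s$, Proposition 5 gives $\Phi(B_-)-\Phi(B_+)\ge s(\ln\kappa-\varepsilon)$. The matrices $I+tB_\pm B_\pm^{\mathsf T}$ have a common diagonal, with entries at most $\kappa$. Let $R_\pm$ be their correlation matrices. These have the same principal minors of order at most $b$, and yet
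$$\ln\det R_-\ge\Phi(B_-)-s\ln\kappa\ge-\varepsilon s,\qquad \ln\det R_+\le\Phi(B_+)-\Phi(B_-)\le-s/\varepsilon .$$

## 4. The worst-case gap

Let $\kappa^*:=\min\{\kappa,n/s\}$.

**Theorem 6.** *For every $0<\varepsilon<1$, there is an integer $K=K(\varepsilon)\ge2$ with the following property. Suppose that $n\ge Ks$, and that either*

(i) *$\kappa\ge1+\varepsilon$ and $\ln s\ge Kb^8$; or*

(ii) *$\ln\kappa^*\ge Kb$ and $\ln s\ge Kb\ln(b+1)$.*

*Then*
$$(1-\varepsilon)\,s\ln\kappa^*\ \le\ \Gamma_b(n,s,\kappa)\ \le\ (1+\varepsilon)\,s\ln\kappa^*.$$

*Proof.* The upper bound follows from Proposition 1 once $\ln K\ge1/\varepsilon$. For the lower bound, monotonicity in $\kappa$ lets us assume that $\kappa=\kappa^*$. Then $1+\varepsilon\le\kappa\le n/s$. Put
$$\delta=\varepsilon/4,\qquad\ell=\lceil16/\delta^2\rceil,\qquad d_0=\lceil m\ln(1/\delta)\rceil.$$
Below, "for large $K$" refers to a threshold depending only on $\varepsilon$. We first find a $b$-pair with $s$ rows, at most $\ell s$ columns, all row and column norms at most 1, and
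$$\Phi(B')-\Phi(B)\ge(1-3\delta)\,s\ln\kappa. \tag{7}$$

Suppose that $\ln\kappa\ge2d_0/\delta$. For large $K$, this always holds under (ii). Either hypothesis gives $\ln s\ge Kb\ln(b+1)$, so $M=m^{d_0}\le\delta s$ for large $K$. Take the direct sum of $\lfloor s/M\rfloor$ copies of $(A_+,A_-)$ with $d=d_0$, and append zero rows to reach $s$ rows. By Proposition 3, the left side of (7) is at least $(1-\delta)(1-2\delta)s\ln\kappa$.

Suppose instead that $\ln\kappa<2d_0/\delta$. Then (i) holds, and $\ln\kappa$ is at most $b$ times a constant depending on $\varepsilon$. Since $\ln m\le b$ and $m\le2b$, the number $\eta$ of Proposition 5 is at most $e^{-Kb/256}$. For large $K$, we therefore have
$$2\sqrt\eta\le\delta,\qquad2\kappa\eta^2\le\delta\ln(1+\varepsilon).$$
As $4/\sqrt\ell\le\delta$, Proposition 5 gives (7).

Now let $c=2(\ell+1)$ and $q=\lfloor n/((\ell+1)s)\rfloor-1$. For $K\ge2c$, we have $q\ge n/(cs)\ge1$, and $q$ is admissible in Proposition 2. We claim that $\ln(1+t/q)\le\delta\ln\kappa$ for large $K$. Let $\kappa_0=(1+c)^{1/\delta}$.

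- If $\kappa\ge\kappa_0$, then $t\le n/s$ gives $\ln(1+t/q)\le\ln(1+c)\le\delta\ln\kappa$.
- If $\kappa<\kappa_0$, then $t/q\le c\kappa_0/K\le\delta\ln(1+\varepsilon)$ for large $K$.

Proposition 2 and (7) now give $\Gamma_b(n,s,\kappa)\ge(1-4\delta)s\ln\kappa$. □

The assumption that $n/s$ is large can be dropped at the cost of a constant factor.

**Corollary 7.** *There are absolute constants $c_0,K_0>0$ such that, whenever $\kappa\ge2$, $s\le n/2$ and $\ln s\ge K_0b^8$,*
$$c_0\,s\ln\kappa^*\le\Gamma_b(n,s,\kappa)\le3s\ln\kappa^*.$$

*Proof.* The upper bound follows from Proposition 1. Adjoining the same independent variable to two equivalent matrices preserves both equivalence and $\nu$. If its variance is large enough, every optimal set contains it. Hence $\Gamma_b(n+1,s+1,\kappa)\ge\Gamma_b(n,s,\kappa)$.

Let $K=K(1/2)$, $K_0=3K$, $s'=\lfloor s/K\rfloor$ and $n'=n-s+s'$. Then $s'\ge s/(2K)$, so $\ln s'\ge Kb^8$. Also $n'\ge n/2$, so $n'\ge Ks'$ and $n'/s'\ge n/s$. Theorem 6(i) gives
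$$\Gamma_b(n,s,\kappa)\ge\Gamma_b(n',s',\kappa)\ge\frac s{4K}\ln\kappa^*.\qquad\square$$

In particular, consider $s=n/2$, $\kappa=2$ and $b=o((\ln n)^{1/8})$. Every $b$-bound then has worst-case gap $\Omega(n)$, with a constant that does not depend on $b$. By complementing, both results also apply with $n-s$ in place of $s$.

## 5. Minors of logarithmic order

Some restriction on $b$ is necessary, and the one in Theorem 6(ii) is nearly the right one.

**Proposition 8.** *For $b\ge2$,*
$$\Gamma_b(n,s,\kappa)\le(1-s^{-2/b})\,s\ln\kappa\le\frac{2\ln s}b\,s\ln\kappa.$$

*Proof.* Let $C\equiv_bC'$ with $\nu(C)\le\kappa$, and let $S$ be optimal for $C'$. The minors of orders 1 and 2 give $C'_{ii}=C_{ii}$ and $|C'_{ij}|=|C_{ij}|$. Consider the graph on $S$ whose edges are the pairs with $C_{ij}\ne0$, and give the edge $ij$ the sign $C'_{ij}/C_{ij}$. The sign of a cycle is the product of its edge signs.

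As in [14], there is no negative cycle of length at most $b$. Indeed, a shortest negative cycle has no chord. On its vertex set, the determinant expansions of $C$ and $C'$ agree except in the two terms that go around the cycle. Those terms are equal, nonzero, and change sign, so the two minors differ.

Let $R=\lceil b/2\rceil-1$, and let $X$ be a ball of radius at most $R$ in any induced subgraph. Every edge within $X$ that is outside a breadth-first tree closes a cycle of length at most $2R+1\le b$ with that tree. Give each vertex the product of the signs along its tree path from the center. This defines a signature matrix $D$ with $C'[X]=DC[X]D$.

Now choose any vertex, and let $X_0\subset\dots\subset X_{R+1}$ be the balls around it. Since $|X_0|=1$ and $|X_{R+1}|\le s$, some $r\le R$ has
$$|X_{r+1}|\le s^{1/(R+1)}|X_r|\le s^{2/b}|X_r|.$$
Keep $X_r$, delete all of $X_{r+1}$ from the graph, and repeat until no vertices remain.

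No edge joins two different kept balls. So their union $Y$ satisfies $\det C'[Y]=\det C[Y]$, and $|Y|\ge s^{1-2/b}$. Applying the right side of (2) to $C'$ and the left side to $C$, we get
$$z_s(C')-z_s(C)\le\ln\det C'[S]-\ln\det C[S]\le|S\setminus Y|\ln\kappa .\qquad\square$$

Let
$$\tau(b,s):=\sup_{n>s,\ \kappa>1}\frac{\Gamma_b(n,s,\kappa)}{s\ln\kappa}\le1 .$$
This is the fraction of the diagonal bound's guarantee that no $b$-bound can remove.

**Corollary 9.** *As $s\to\infty$, we have $\tau(b,s)\to1$ if $b=o(\ln s/\ln\ln s)$, and $\tau(b,s)\to0$ if $b/\ln s\to\infty$.*

*Proof.* For the first claim, apply Theorem 6(ii) with $\kappa=n/s$ sufficiently large. For the second, apply Proposition 8. □

The bound $g_s(\mathcal N)$ does not achieve the improvement in Proposition 8.

*Example 2.* Let $C=I+tJ$, where $J$ is the all-ones matrix, and let $n\ge bs$. Then $\nu(C)\le\kappa$ and $z_s(C)=\ln(1+ts)$. Every partition with blocks of size at most $b$ has at least $s$ blocks, so $g_s(\mathcal N)=s\ln\kappa$. For fixed $\kappa$ and $b/\ln s\to\infty$, the best such partition thus has gap $(1-o(1))s\ln\kappa$, whereas the least $b$-bound has gap $o(s)$ on every matrix with $\nu(C)\le\kappa$.

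## 6. Remarks on the scope of the results

The lower bounds need no complexity assumption, but they are worst-case statements. They are consistent with the good performance reported in [11] on environmental data. They do not cover bounds that use the eigenvalues or large minors of large proper blocks. Nor do they cover the linx bound [1] or Nikolov's factorization bound [12]. The latter has gap at most $s$, so in the range of Theorem 6, with $\kappa^*$ large, it has a guarantee that no $b$-bound can match.

Our matrices have zero entries. This is unavoidable for $b\ge3$, since the minors of order at most 3 determine all principal minors of a symmetric matrix without zeros [14]. However, the bounds listed in Section 1 are continuous in $C$. Each of them therefore has nearly the same gap on an open set of matrices.

We bound $\nu(C)$ and not the condition number, and the distinction matters. The minors of order at most $b$ determine $\operatorname{tr}C[S]^k$ for all $k\le b$. With a fixed condition number, polynomial approximation of the logarithm then makes the best gap per variable decay geometrically in $b$.

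Proposition 8 concerns information only, and it does not supply an efficient algorithm. We do not know whether the factor $\ln\ln s$ in Corollary 9 can be removed. We also do not know how far the exponent 8 in Theorem 6(i) can be lowered; by Proposition 8, it cannot go below 1.
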